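# One Round of Feedback on the AWGN Channel under an Almost Sure Power Constraint: Exact Error Exponents for Three and for Many Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of a fixed number $M\ge3$ of messages over an AWGN channel with signal-to-noise ratio $S$, under an almost sure power constraint, when the transmitter consults its feedback at only $K$ fixed times. For $K=1$, the three-stage scheme of Palacio-Baus and Devroye guarantees an error exponent of at most $2S/5$ for $M=3$, and $2S/7$ as $M\to\infty$. We achieve $7MS/(20M-12)$ for $M\le9$ and $17MS/(48M-24)$ for $M\ge9$, using active feedback over a link at least as good as the forward link. For $M=3$ and for all sufficiently large $M$, no one-round code does better, even with noiseless feedback. The optimum is therefore $7S/16$ for three messages and tends to $17S/48$, above the $S/3$ of Burnashev and Yamamoto. For the remaining $M$ we prove optimality among codes that begin with a regular simplex. With $K$ rounds of noiseless feedback, the gap to Pinsker's exponent $S/2$ is of order $S/K$, uniformly in $M\ge3$.

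## I. Introduction

The error exponent of a sequence of codes is the rate $-\frac1n\ln \mathsf P_e$ at which the error probability decays with the block length $n$. Consider $M$ messages and an additive white Gaussian noise (AWGN) channel with signal-to-noise ratio (SNR) $S$. Impose the almost sure (AS) power constraint, which limits the energy of every transmitted block. Without feedback, the best exponent is $MS/(4(M-1))$ [2]. With noiseless feedback after every symbol, it is $S/2$ for every $M$ [3], [4].

Several schemes for noisy feedback change the forward code only once [1], [5]–[7]. In the scheme of Palacio-Baus and Devroye [1], the transmitter sends a simplex codeword, the receiver returns a coded description of its two leading candidates, and the transmitter separates those two antipodally. Their exponent stops growing well below $S/2$ as the feedback link improves. We ask how much of this loss comes from the choice of signals, and how much is forced by having a single round of feedback.

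### A. Contributions

1. Theorem 1 improves the one-round exponent of [1] for every fixed $M\ge3$, provided the feedback SNR is at least $S$.
2. Theorem 2 shows that the new exponent is optimal among all one-round codes for $M=3$ and for all sufficiently large $M$. For every $M$, it is optimal among those that begin with a regular simplex.
3. Theorem 3 shows that the optimal loss with $K$ rounds of noiseless feedback is of order $S/K$. In the limit of many messages, the two bounds are within a factor of two.
4. Corollary 1 applies the one-round results to the two-way channel of [1].

### B. Article outline

Sections II and III state the one-way and two-way results. Section IV reduces the problem to one with bounded noise. Sections V–VII prove the three theorems. Section VIII compares the exponents numerically, and Section IX concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $u_1,u_2,\dots$ for the standard basis vectors.

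## II. Error exponents for the one-way AWGN channel with few feedback rounds

### A. Definitions

The message $W$ is uniform on $\{1,\dots,M\}$. The forward and feedback links are
$$Y_k=X_k+N_k,\qquad Z_k=U_k+N_{\mathrm{FB},k},\qquad k=1,\dots,n,$$
with independent white Gaussian noises of variances $\sigma^2$ and $\sigma_{\rm FB}^2$. The feedback symbol $U_k$ is a function of $Y^k$, and the decision is a function of $Y^n$. The AS constraints are
$$\sum_k X_k^2\le nP,\qquad \sum_k U_k^2\le nP_{\rm FB}.$$
We take them to hold for all arguments of the encoders, which changes a code only on a null set. Put $S=P/\sigma^2$ and $S_{\rm FB}=P_{\rm FB}/\sigma_{\rm FB}^2$.

**Definition 1.** A *$K$-round code* divides the block at fixed times into $K+1$ phases. The forward inputs in each phase depend only on $W$ and on the feedback received before that phase.

The division of energy among the phases may depend on both the message and the feedback. The three-stage scheme of [1] is a one-round code, whose first phase consists of its transmission and feedback stages.

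Let $E_K(M,S,S_{\rm FB})$ be the supremum of $\liminf_n-\frac1n\ln\mathsf P_e$ over sequences of $K$-round codes. The value $S_{\rm FB}=\infty$ denotes noiseless feedback, $Z_k=Y_k$. Fixing the feedback noise at a favorable value makes $Z^k$ a function of $Y^k$, so
$$E_K(M,S,S_{\rm FB})\le E_K(M,S,\infty).\tag{1}$$
The same argument covers passive feedback, where $U_k=Y_k$. Also, $E_K(M,S,\infty)$ is nonincreasing in $M$, since the least reliable messages can be discarded.

### B. Past work

Xiang and Kim [5] gave a one-round scheme with passive feedback whose exponent tends to $2MS/(7M-6)$ as the feedback noise vanishes. With active feedback, [1, Theorem 1] gives
$$E_1(M,S,S_{\rm FB})\ge\min\left\{\frac{2M}{7M-6}\,S,\ \frac{L}{4(L-1)}\,S_{\rm FB}\right\},\qquad L=\binom M2.\tag{2}$$
This can exceed the exponent without feedback only when $S_{\rm FB}>S$.

Burnashev and Yamamoto call one-round schemes methods with one switching moment. As the noise in passive feedback vanishes, they obtain
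$$\frac{MS}{4(M-1)}\left(1+\frac1{2+\sqrt5}-\frac1{2M}\right)$$
in [6]. In [7] they obtain $S/3$ for subexponentially many messages, by placing two, three or four leading candidates on a simplex.

These are the best one-round exponents known to us. We know of no earlier upper bound below $S/2$ for the class of one-round codes. Expected power constraints behave differently [1], [8] and are not treated here.

### C. New results

Define
$$\theta_M=\begin{cases}\dfrac{7M}{20M-12},&3\le M\le 9,\\[2mm] \dfrac{17M}{48M-24},&M\ge9.\end{cases}$$

**Theorem 1.** *If $M\ge3$ and $S_{\rm FB}\ge S$, then $E_1(M,S,S_{\rm FB})\ge\theta_MS$.*

**Theorem 2.** *There is an absolute constant $M_0$ such that $E_1(M,S,\infty)\le\theta_MS$ for $M=3$ and for all $M\ge M_0$. For these $M$, therefore,*
$$E_1(M,S,S_{\rm FB})=\theta_MS\qquad\text{whenever } S\le S_{\rm FB}\le\infty.$$
*For every $M\ge3$, the same upper bound holds for one-round codes whose first phase is a centered regular simplex of any energy.*

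The proof gives no numerical value for $M_0$.

**Theorem 3.** *Write $E_K(M,S,\infty)=\frac S2\big(1-\Delta_K(M)\big)$. For all $M\ge3$ and $K\ge1$,*
$$\frac1{9(K+1)}\le\Delta_K(M)\le\frac{M-2}{(M-1)(K+2)},\qquad \lim_{M\to\infty}\Delta_K(M)\ge\frac1{2(K+1)}.$$
*Moreover, $E_K(M,S,S_{\rm FB})=E_K(M,S,\infty)$ if $S_{\rm FB}\ge2KS$.*

## III. Error exponents for the two-way AWGN channel

In the two-way model of [1], each terminal has one of $M$ messages and obeys an AS constraint. Let $S_1$ and $S_2$ be the SNRs of the links $1\to2$ and $2\to1$, and let $E_{12},E_{21}$ be the corresponding exponents.

**Corollary 1.** *If $M\ge3$ and $S_2\ge S_1$, the pair*
$$(E_{12},E_{21})=\left(\theta_MS_1,\ \frac{M(S_2-S_1)}{4(M-1)}\right)$$
*can be approached by codes in which terminal 1 adapts its inputs at one fixed time. If $M=3$ or $M\ge M_0$, all codes of this kind have $E_{12}\le\theta_MS_1$, whatever $S_2$ is.*

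*Proof.* Terminal 2 uses the fraction $S_1/S_2$ of its energy for the feedback of Theorem 1. It uses the rest, in other channel uses, for a simplex code carrying its own message. There is room for this because the scheme of Theorem 1 occupies a bounded number of channel uses. For the converse, fix terminal 2's message and the noise at terminal 1 as in (1), and apply Theorem 2. ∎

The active-feedback region of [1, Theorem 4] reaches its largest forward exponent, $2MS_1/(7M-6)$, by spending the SNR $\frac{8M}{7M-6}\cdot\frac{L-1}{L}S_1>S_1$ on feedback. Corollary 1 improves both coordinates of that corner.

## IV. Reduction to bounded noise

We replace the Gaussian noise by an adversary with limited energy, in the spirit of Berlekamp's treatment of binary feedback codes [9].

**Definition 2.** A *$k$-phase strategy* in $\mathbb R^d$ assigns an input $x_t(i)=x_t(i,y_1,\dots,y_{t-1})\in\mathbb R^d$ to each message $i$ and phase $t\le k$. It must satisfy $\sum_t|x_t(i)|^2\le1$ for all $i$ and all outputs. The *cost* of message $i$ is $\sum_t|y_t-x_t(i)|^2$. The strategy is *$T$-robust* if, for every output sequence, at most one message has cost less than $T$.

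The all-zero output shows that $T\le1$.

**Lemma 1.** *The number $2E_K(M,S,\infty)/S$ is the supremum of the $T$ for which a $T$-robust $(K+1)$-phase strategy exists in some finite dimension.*

*Proof.* Divide all forward signals by $\sqrt{nP}$. The energy limit becomes $1$ and the noise variance becomes $1/N$, where $N=nS$.

*From strategies to codes.* Take a finite $\eta$-net of the ball of radius $2$ in $\mathbb R^d$, and round each output to the nearest net point. Run the strategy on the rounded outputs, and decode to the message of cost less than $T$, if there is one. This succeeds whenever the total noise has norm less than $\sqrt T-\eta\sqrt{K+1}$. For a noise vector $\nu$ of fixed dimension,
$$\Pr(|\nu|\ge t)=e^{-Nt^2/2+o(N)}\qquad(t>0).\tag{3}$$
Letting $\eta\to0$ gives the exponent $ST/2$.

*From codes to strategies.* Suppose that $\mathsf P_e\le e^{-NT/2}$ for infinitely many $n$. Given the past, the $M$ possible inputs of a phase span at most $M$ dimensions. Rotate them into the first $M$ coordinates, choosing the rotation measurably from the past and padding short phases. The rotated noise is still white and independent of the past. The other output coordinates are pure noise, and we fix them at values that do not increase $\mathsf P_e$. We may thus assume that every phase has dimension $M$.

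Call $(a_i,b_i)_{i\le M}$ *$k$-attainable* if, along some sequence $N\to\infty$, there are $k$-phase codes of this form in which message $i$ has energy at most $a_i+o(1)$ and error probability at most $e^{-N(b_i-o(1))/2}$. This forces $a_i\ge0$. For $k=0$ the decoder is constant, so at most one $b_i$ is positive.

For $k\ge1$, pass to a subsequence on which the first inputs $x_i^N$ converge to points $x_i$. Let $\epsilon_i(y')$ be the error probability of message $i$ given the first output $y'$. Then
$$\int\Big(\frac N{2\pi}\Big)^{M/2}\sum_i e^{N(b_i-o(1)-|y'-x_i^N|^2)/2}\,\epsilon_i(y')\,dy'\le M.$$
Fix any $y$ and restrict the integral to $|y'-y|\le N^{-1/2}$. At some point $y_N$ of this ball, the sum is bounded by a constant depending only on $M$. Hence
$$\epsilon_i(y_N)\le e^{-N(b_i-|y-x_i|^2-o(1))/2}\quad\text{for all } i.$$
The continuations of the codes after $y_N$ show that $(a_i-|x_i|^2,\ b_i-|y-x_i|^2)_i$ is $(k-1)$-attainable. The points $x_i$ do not depend on $y$. Iterating from $a_i=1$, $b_i=T$ therefore defines a $T$-robust strategy. ∎

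The first phase of this strategy is a limit of rotated first phases of the codes. If the codes begin with centered regular simplices, so does the strategy.

Both of our constructions end with the same kind of phase. For a probability vector $p$, put
$$s=1-|p|^2,\qquad q_i=\frac{p_i(1-p_i)}{s}\quad\text{when } s>0.\tag{4}$$
Then $q$ is a probability vector. Since $s=\sum_{j\ne l}p_jp_l\ge2p_i(1-p_i)$, its entries are at most $1/2$.

**Lemma 2.** *Let $b>0$, and let $B_i>0$ for $i$ in a set $I$ of messages. Suppose that $2s\sum_iq_iB_i\le b$ for every $p$ supported on $I$ with $s>0$. Then there are $v_i\in\mathbb R^{M+1}$ with $|v_i|^2=b$ such that the open balls with centers $v_i$ and radii $\sqrt{B_i}$ are disjoint.*

*Proof.* Let $w_i=\sqrt{2B_i}\,u_i$, and choose $p$ on $I$ to maximize
$$f(p)=\sum_ip_i|w_i|^2-\Big|\sum_ip_iw_i\Big|^2=2\sum_iB_ip_i(1-p_i).$$
By assumption $f(p)\le b$. Put $\bar w=\sum_ip_iw_i$. The derivative of $f$ toward the $i$th vertex is $|w_i-\bar w|^2-f(p)$, and it is nonpositive. So the vectors $w_i-\bar w$ have energy at most $b$. Their squared distances are $2B_i+2B_j\ge(\sqrt{B_i}+\sqrt{B_j})^2$. One extra coordinate raises each energy to $b$ without reducing any distance. ∎

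We apply the lemma with $B_i$ equal to $T$ minus the cost that message $i$ has accumulated before the last phase. Messages with $B_i\le0$ receive arbitrary vectors of energy $b$. The resulting strategy is $T$-robust.

## V. Achievability with one round of active feedback: Proof of Theorem 1

Choose $a$, $b$ and $T=2\theta_M$ as follows:
$$(a,b,T)=\begin{cases}\frac{M}{5M-3}\,\big(3,\,2,\,\tfrac72\big),&3\le M\le9,\\[1mm] \frac M{2M-1}\,\big(1,\,1,\,\tfrac{17}{12}\big),&M>9.\end{cases}\tag{5}$$
Then $\frac{M-1}Ma+b=1$, and
$$T\le\frac{m-1}m\,a+\frac m{2(m-1)}\,b\qquad\text{for all integers } m\ge2.\tag{6}$$
Indeed, the right side is convex in $(m-1)/m$. It equals $T$ at $m=2,3$ in the first case and at $m=3,4$ in the second.

### A. The forward strategy

The first phase is a centered regular simplex $x_1,\dots,x_M\in\mathbb R^M$ with $|x_i-x_j|^2=2a$. It uses energy $\frac{M-1}Ma$ and leaves $b$. Inequality (6) says that $b$ suffices to separate $m$ messages when the output is their centroid. The next lemma shows that no other situation is worse.

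**Lemma 3.** *For every probability vector $p$ with $s>0$,*
$$T\le a(1-|q|^2)+\frac b{2s}.$$

*Proof.* Let $e_2,e_3,e_4$ be the elementary symmetric polynomials in $p$. Newton's identities give $s=2e_2$ and $\sum_ip_i^2(1-p_i)^2=2e_2^2-2e_3-4e_4$. After multiplication by $s^2$, the claim becomes
$$\Phi(p):=b\,e_2+2a\,e_3+4a\,e_4-(4T-2a)\,e_2^2\ge0.$$
If $p$ is uniform on $m\ge2$ points, then $q=p$ and the claim is (6). At a point mass, $\Phi=0$. It remains to show that $\Phi$ has a minimizer that is uniform on its support. We use the symmetrization argument of Bollobás [10].

Let $p^*$ minimize $\Phi$ and put $t=e_2(p^*)$. Replace $-e_2^2$ by $t^2-2te_2$ to obtain a function $\Phi_t$. Since $4T>2a$, we have $\Phi_t\ge\Phi$, with equality at $p^*$. Hence every minimizer of $\Phi_t$ also minimizes $\Phi$.

Take a minimizer of $\Phi_t$ with the smallest support. The function $\Phi_t$ is symmetric and affine in each variable. When two positive coordinates vary with their sum fixed, it therefore has the form $A+Cp_ip_j$. If $C\ge0$, merging the two coordinates would give a minimizer with smaller support. So $C<0$, which forces $p_i=p_j$. ∎

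Given a first output $y$, let $B_i=T-|y-x_i|^2$. For every probability vector $q$,
$$\sum_iq_i|y-x_i|^2\ge\sum_{i<j}q_iq_j|x_i-x_j|^2=a(1-|q|^2).$$
Lemma 3 now gives $2s\sum_iq_iB_i\le b$. Lemma 2 supplies second inputs $v_i(y)$ of energy $b$, and the strategy is $T$-robust.

### B. The scheme with noisy feedback

We use the normalization of Lemma 1. Let $\mathcal G$ be a finite $\eta$-net of the ball of radius $2$ in $\mathbb R^M$, with $G$ points.

**1. Transmission.** The transmitter sends $x_W$.

**2. Feedback.** The receiver rounds its output to the nearest $\hat y\in\mathcal G$. It sends $\hat y$ with an orthogonal code of energy $nP_{\rm FB}$, and the transmitter forms the maximum likelihood estimate $\tilde y$. Given $W$ and all the forward noise,
$$\Pr(\tilde y\ne\hat y)\le Ge^{-nS_{\rm FB}/4}\le Ge^{-N/4}.\tag{7}$$

**3. Retransmission.** Each $g\in\mathcal G$ has its own slot of $M+1$ channel uses. Let $V_i(g)$ equal $v_i(g)$ in slot $g$ and zero in the other slots. The transmitter sends $V_W(\tilde y)$, and the receiver observes $y_2$.

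The number of channel uses does not depend on $n$. To decode, the receiver assigns to message $i$ the open balls centered at the points $(x_i,V_i(g))$, $g\in\mathcal G$. The radius is $\sqrt T$ for $g=\hat y$ and $\sqrt{T-1/2}$ otherwise. It declares $i$ if $(\hat y,y_2)$ lies in one of these balls.

This point cannot lie in balls of two different messages. From (5), using $\frac M{5M-3}\le\frac14$ in the first case and $\frac M{2M-1}\le\frac9{17}$ in the second,
$$2a+2b\ge4T-1,\qquad 2a\ge4T-2.$$
There are three cases.

- If both balls have $g=\hat y$, robustness excludes the point from one of them.
- If exactly one does, the centers are at squared distance $2a+2b\ge4T-1\ge(\sqrt T+\sqrt{T-1/2})^2$.
- If neither does, the squared distance is at least $2a\ge4(T-1/2)$.

Let $\nu$ be the forward noise in the channel uses employed. An error requires either $|\nu|\ge\sqrt T-\eta$, or both $\tilde y\ne\hat y$ and $|\nu|\ge\sqrt{T-1/2}-\eta$. By (3) and (7), as $\eta\to0$ we obtain the exponent
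$$S\min\left\{\frac T2,\ \frac14+\frac{T-1/2}2\right\}=\theta_MS.\qquad∎$$

## VI. Converse for one round of feedback: Proof of Theorem 2

By Lemma 1 it suffices to bound $T$ for a $T$-robust two-phase strategy. Let $x_i$ be its first inputs, and let $\rho_i=\sqrt{1-|x_i|^2}$.

Fix an output $y$ and a set $I$ of $m\ge2$ messages with $|y-x_i|^2<T$. Put $r_i=\sqrt{T-|y-x_i|^2}$. The second inputs satisfy $|v_i|\le\rho_i$, and robustness requires $|v_i-v_j|\ge r_i+r_j$. Since $\sum_{i<j}|v_i-v_j|^2\le m\sum_i|v_i|^2$, we obtain, with all indices in $I$,
$$r_i+r_j\le\rho_i+\rho_j,\qquad\sum_{i<j}(r_i+r_j)^2\le m\sum_i\rho_i^2.\tag{8}$$
Unequal radii weaken the second inequality, so averaging alone does not exclude asymmetric codes. Parts A and C control this effect.

### A. Three messages

Suppose $T>7/8$. Taking $y$ to be the midpoint of $x_i$ and $x_j$ in (8) gives
$$|x_i-x_j|^2+(\rho_i+\rho_j)^2\ge4T.$$
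This holds trivially if the midpoint has cost at least $T$. By the parallelogram law, it implies $|x_i+x_j|^2+(\rho_i-\rho_j)^2\le4-4T<1/2$. For $\{i,j,k\}=\{1,2,3\}$, define $\tau_k=\frac12-|x_i+x_j|^2$. Then
$$(\rho_i-\rho_j)^2\le\tau_k\le\tfrac12.\tag{9}$$

Put $z=x_1+x_2+x_3$ and $\tau=\tau_1+\tau_2+\tau_3$. From $\sum_{i<j}|x_i+x_j|^2=\sum_k|x_k|^2+|z|^2$ we get
$$\sum_k\rho_k^2=\tfrac32+\tau+|z|^2.\tag{10}$$

Now choose $y=z/2$. The parallelogram law gives $|y-x_k|^2=\frac12|x_k|^2+\frac12|x_i+x_j|^2-\frac14|z|^2$, so
$$R_k^2:=\tfrac78-|y-x_k|^2=\tfrac12\Big(\rho_k^2+\big(\tfrac14+\tau_k\big)+\tfrac12|z|^2\Big)>0.$$
Thus $\sqrt2R_k$ is the norm of the vector $\big(\rho_k,\sqrt{1/4+\tau_k},|z|/\sqrt2\big)$. The function $\sqrt{1/4+t}$ is $1$-Lipschitz for $t\ge0$. The triangle inequality and (9) therefore give
$$\sum_{i<j}(R_i-R_j)^2\le\frac12\sum_{i<j}\big[(\rho_i-\rho_j)^2+(\tau_i-\tau_j)^2\big]\le\frac\tau2+\sum_k\tau_k^2\le\tau.$$
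Using (10),
$$\begin{aligned}\sum_{i<j}(R_i+R_j)^2&=4\sum_kR_k^2-\sum_{i<j}(R_i-R_j)^2\\&\ge2\sum_k\rho_k^2+\tfrac32+\tau+3|z|^2\ \ge\ 3\sum_k\rho_k^2.\end{aligned}$$
Since $r_k>R_k$, this contradicts (8). Hence $T\le7/8=2\theta_3$.

### B. A centroid inequality, and simplex codes

Define
$$D_{ij}=\tfrac12|x_i-x_j|^2,\qquad F_{ij}=\tfrac12(\rho_i^2+\rho_j^2),$$
so that $D_{ij}+F_{ij}=1-\langle x_i,x_j\rangle$. For any function of pairs, a subscript $I$ denotes its average over the pairs in $I$.

**Lemma 4.** *Let $I$ have $m\ge2$ elements, and let $c_i$ be the squared distance from $x_i$ to the centroid of $\{x_j:j\in I\}$. If $\max_ic_i<T$, then*
$$T\le\frac{m-1}mD_I+\frac m{2(m-1)}F_I+\frac{\sum_{i<j}(c_i-c_j)^2}{8m(m-1)(T-\max_ic_i)}.\tag{11}$$
*If the $c_i$ are equal, (11) holds without the last term and without the hypothesis.*

*Proof.* The mean of the $c_i$ is $\frac{m-1}mD_I$. With $y$ at the centroid, (8) reads
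$$2m(m-1)\Big(T-\frac{m-1}mD_I\Big)-\sum_{i<j}(r_i-r_j)^2\le m^2F_I.$$
Now use $|r_i-r_j|=|c_i-c_j|/(r_i+r_j)$. If the $c_i$ are equal and at least $T$, the first term of (11) is already at least $T$. ∎

For a centered regular simplex of energy $\lambda$, we have $D_I=\lambda M/(M-1)$ and $F_I=1-\lambda$. So, for $2\le m\le M$,
$$T\le f_m(\lambda):=\frac{(m-1)M}{m(M-1)}\lambda+\frac{m}{2(m-1)}(1-\lambda).$$
For $M\le9$, the function $f_2$ decreases and $f_3$ does not decrease. For $M>9$, the function $f_3$ decreases and $f_4$ increases. In both cases the two lines meet at $\lambda=1-b$, with $b$ as in (5), and their common value is $2\theta_M$. This proves the statement about simplex codes.

### C. Arbitrary codes with many messages

Suppose that, for infinitely many $M$, some strategy is $T$-robust with $T=T(M)>2\theta_M$. In particular, $T>17/24$.

**Step 1: selecting six codewords.** Put
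$$\alpha_{ij}=\tfrac23D_{ij}+\tfrac34F_{ij}-T,\qquad\beta_{ij}=\tfrac34D_{ij}+\tfrac23F_{ij}-T.$$
For $M\ge9$ and $\omega=(M+8)/(2M-1)$,
$$\gamma_{ij}:=\omega\alpha_{ij}+(1-\omega)\beta_{ij}=2\theta_M\Big(\frac{M-1}MD_{ij}+F_{ij}\Big)-T.$$
Averaged over all pairs, $\frac{M-1}MD_{ij}$ is the variance of the codewords, which is at most their mean energy. The average of $\gamma_{ij}$ is therefore at most $2\theta_M-T<0$. So some set $J$ of six messages has
$$\gamma_J<0.\tag{12}$$
Label these messages $1,\dots,6$.

**Step 2: a limiting configuration.** Fix $\ell$. For large $M$, the pigeonhole principle and Ramsey's theorem give $\ell$ further codewords for which each of the following is constant to within $1/\ell$: their energies, their mutual inner products, and their inner products with $x_i$, for each $i\in J$.

Let $\ell\to\infty$ and pass to a subsequence on which $T$ and all Gram entries converge. We obtain $T\to T_0\ge17/24$ and vectors $\bar x_1,\dots,\bar x_6,w_1,w_2,\dots$ in a Hilbert space. Here $|w_k|^2=\lambda$, $\langle w_k,w_l\rangle=\mu$ for $k\ne l$, and $\langle\bar x_i,w_k\rangle$ does not depend on $k$. By continuity, Lemma 4 holds for these vectors with $T_0$ in place of $T$.

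Since $|w_1+\dots+w_\ell|^2\ge0$ for every $\ell$, we have $\mu\ge0$. Lemma 4, applied to three and to four of the $w_k$, gives
$$T_0\le\tfrac23(\lambda-\mu)+\tfrac34(1-\lambda),\qquad T_0\le\tfrac34(\lambda-\mu)+\tfrac23(1-\lambda).$$
Their sum is $2T_0\le\frac{17}{12}(1-\mu)$. Hence $\mu=0$, $T_0=17/24$ and $\lambda=1/2$. Bessel's inequality then gives $\langle\bar x_i,w_k\rangle=0$.

**Step 3: the six limits are orthogonal and have energy $1/2$.** The table evaluates (11) in three situations, each with $0<g\le1/2$. The last row assumes $|\bar x_i|^2=|\bar x_j|^2=1/2$.

| Situation | Vectors used | Nonzero differences of the $c_i$ | Lower bound on $T_0-\max c_i$ | Resulting upper bound on $T_0$ |
|---|---|---|---|---|
| $\lvert\bar x_i\rvert^2=\frac12+g$ | $\bar x_i,w_1,w_2$ | $g/3$, twice | $\frac{11}{72}$ | $\frac{17}{24}-\frac g{36}+\frac{g^2}{33}$ |
| $\lvert\bar x_i\rvert^2=\frac12-g$ | $\bar x_i,w_1,w_2,w_3$ | $g/2$, three times | $\frac13$ | $\frac{17}{24}-\frac g{48}+\frac{3g^2}{128}$ |
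| $\langle\bar x_i,\bar x_j\rangle=g$ | $\bar x_i,\bar x_j,w_1$ | $2g/3$, twice | $\frac14$ | $\frac{17}{24}-\frac{2g}9+\frac{2g^2}{27}$ |

Each upper bound is less than $17/24$, so none of these situations occurs. Thus $|\bar x_i|^2=1/2$ and $\langle\bar x_i,\bar x_j\rangle\le0$ for $i\neq j$.

On the other hand, $\gamma_{ij}\to-\frac{17}{24}\langle\bar x_i,\bar x_j\rangle$. So (12) forces all these inner products to vanish. Along the subsequence, therefore,
$$\varepsilon:=\max_{i\ne j\in J}\max\{|\alpha_{ij}|,|\beta_{ij}|\}\to0.$$

**Step 4: $\varepsilon$ is eventually zero.** Solving the equations that define $\alpha_{ij}$ and $\beta_{ij}$ gives $D_{ij}=12T/17+O(\varepsilon)$ on $J$. Consider a triple or quadruple $I\subset J$. Its $c_i$ are linear functions of the $D_{ij}$, so they differ by $O(\varepsilon)$. They tend to $1/3$ or $3/8$, both less than $T_0$. By Lemma 4, there is a constant $C$ such that
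$$\alpha_I\ge-C\varepsilon^2\ \text{ for triples},\qquad\beta_I\ge-C\varepsilon^2\ \text{ for quadruples}.$$
The number $\gamma_J$ is a convex combination of these $35$ quantities. Its weights are bounded away from zero, because $\omega\to1/2$. By (12), all $35$ quantities are $O(\varepsilon^2)$ in absolute value.

For $m\ge2$, a function $f$ on the pairs of an $(m+2)$-set is determined by its sums over the $m$-subsets. To see this, suppose those sums vanish. Adding them shows that the total of $f$ is zero. Let $d_i=\sum_{j\ne i}f_{ij}$. The subset omitting $i$ and $j$ gives $f_{ij}=d_i+d_j$. Summing over $j\neq i$ gives $d_i=md_i$, so $f=0$.

Apply this to $\beta$ on $J$ with $m=4$, and to $\alpha$ on the five-element subsets of $J$ with $m=3$. These are fixed injective linear maps, so $\varepsilon=O(\varepsilon^2)$. Since $\varepsilon\to0$, it is eventually zero. Then $\gamma_J=0$, contradicting (12). ∎

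## VII. Several rounds of feedback: Proof of Theorem 3

### A. Achievability

We use a potential argument of the kind familiar from sequential prediction [11]. Rescale the total energy to $K+2$. The first $K$ phases have energy $1$ each, and the last has energy $2$. With $\delta_0=(M-2)/(M-1)$, we construct a strategy that is robust at level $K+2-\delta_0$. By Lemma 1, this gives the upper bound on $\Delta_K(M)$.

Let $\mathcal Q$ be the set of probability vectors with all entries at most $1/2$. Put
$$H(q)=\sum_i\frac{q_i}{1-q_i},\qquad \ell_i=\delta_0+\sum_t\big(|y_t-x_t(i)|^2-1\big),$$
where the second sum is over the phases completed so far. During the first $K$ phases we maintain
$$\Psi(q):=\langle q,\ell\rangle+H(q)\ge2\qquad\text{for all } q\in\mathcal Q.\tag{13}$$
This holds initially, since $H\ge M/(M-1)$ by convexity.

Before each of these phases, let $q^*$ minimize $\Psi$ on $\mathcal Q$. First-order optimality gives, for $q\in\mathcal Q$,
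$$\Psi(q)-\Psi(q^*)\ge\sum_i\frac{(q_i-q_i^*)^2}{(1-q_i^*)^2(1-q_i)}\ge\sum_i\frac{(q_i-q_i^*)^2}{(1-q_i^*)^2}.\tag{14}$$
We choose unit vectors $x_i$ for which $|\sum_iq_ix_i|^2$ is at most the right side of (14).

- If some $q_j^*=1/2$, take $x_j=u_1$ and $x_i=-u_1$ for $i\ne j$. Then $|\sum_iq_ix_i|^2=4(q_j-q_j^*)^2$, which is the $j$th term of that sum.
- Otherwise, put
$$a_i=\frac{1}{1-2q_i^*}\bigg(1+\sum_j\frac{(q_j^*)^2}{1-2q_j^*}\bigg)^{-1},\qquad x_i=\sqrt{a_i}\,u_i-\sum_jq_j^*\sqrt{a_j}\,u_j.$$
Then $|x_i|^2=a_i(1-2q_i^*)+\sum_ja_j(q_j^*)^2=1$. The $i$th coordinate of $x_i$ shows that $a_i(1-q_i^*)^2\le1$. Since $|\sum_iq_ix_i|^2=\sum_ia_i(q_i-q_i^*)^2$, the required bound follows.

An output $y$ changes $\Psi(q)$ by
$$|y|^2-2\Big\langle y,\sum_iq_ix_i\Big\rangle\ge-\Big|\sum_iq_ix_i\Big|^2.$$
By (14), the new $\Psi(q)$ is at least the old $\Psi(q^*)$. So (13) is preserved.

Before the last phase, the remaining budgets are $B_i=2-\ell_i$. For $p,s,q$ as in (4), inequality (13) gives $2s\sum_iq_iB_i\le2sH(q)$. Moreover,
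$$sH(q)-1=\sum_ip_i\,\frac{q_i-p_i}{1-q_i}=\frac1s\sum_ip_i\,\big(|p|^2-p_i\big)\,\frac{p_i}{1-q_i}.$$
Since $q_i-q_j=(p_i-p_j)(1-p_i-p_j)/s$, the numbers $p_i/(1-q_i)$ are ordered like the $p_i$. Also, $\sum_ip_i(|p|^2-p_i)=0$. Chebyshev's sum inequality therefore gives $sH(q)\le1$. Lemma 2 with $b=2$ completes the strategy.

### B. Converse

Take a $T$-robust strategy with $K+1$ phases, and put $\delta=1-T$. By adding a coordinate in the last phase, we may assume that every message always uses energy exactly $1$. This can only increase costs.

Let $x_t(i)$ be the inputs along the all-zero output, and let $A_t(i)$ be the energy left after phase $t$. Thus $A_0(i)=1$ and $A_{K+1}(i)=0$. If $i\ne j$ and $A_{t-1}(i),A_{t-1}(j)>\delta$, we claim that
$$\sqrt{A_t(i)A_t(j)}-\langle x_t(i),x_t(j)\rangle\ge r_ir_j-\delta,\qquad r_i:=\sqrt{A_{t-1}(i)-\delta}.\tag{15}$$

To prove this, make the first $t-1$ outputs zero. The remaining budgets of the two messages are then $r_i^2$ and $r_j^2$. From phase $t$ on, let each output divide the segment between their two inputs in the ratio $r_i:r_j$. Let $d$ be the distance between the two resulting input sequences from phase $t$ on. If $d<r_i+r_j$, both messages end with cost less than $T$. Hence
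$$(r_i+r_j)^2\le d^2\le|x_t(i)-x_t(j)|^2+\Big(\sqrt{A_t(i)}+\sqrt{A_t(j)}\Big)^2.$$
Expanding gives (15).

*Any $M\ge3$.* Keep three messages, and let $\mu_t=\min_iA_t(i)$ over them. Suppose $\mu_{t-1}>9\delta$, and put $\xi_i=x_t(i)/\sqrt{A_{t-1}(i)}$. Divide (15) by $\sqrt{A_{t-1}(i)A_{t-1}(j)}$ and use the arithmetic–geometric mean inequality:
$$1-\tfrac12|\xi_i+\xi_j|^2\ge\sqrt{(1-|\xi_i|^2)(1-|\xi_j|^2)}-\langle\xi_i,\xi_j\rangle\ge1-\frac{2\delta}{\mu_{t-1}}.$$
Since $2\xi_1=(\xi_1+\xi_2)+(\xi_1+\xi_3)-(\xi_2+\xi_3)$, and similarly for the other indices, $|\xi_i|^2\le9\delta/\mu_{t-1}$. Now $A_t(i)=A_{t-1}(i)(1-|\xi_i|^2)$ gives
$$\mu_t\ge\mu_{t-1}-9\delta.$$
This also holds trivially when $\mu_{t-1}\le9\delta$. Summing over the phases gives $9(K+1)\delta\ge1$.

*The limit $M\to\infty$.* Apply Ramsey's theorem as in Section VI-C, to all $K+1$ phases at once. Along a subsequence, $\delta$ converges, and we obtain in the limit infinitely many messages with common remaining energies $A_t$ and a common mutual inner product in each phase. As before, those inner products are nonnegative. Then (15) gives $A_t\ge A_{t-1}-2\delta$ when $A_{t-1}>\delta$, and this is trivial otherwise. Hence $2(K+1)\delta\ge1$ in the limit.

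### C. Noisy feedback

In the codes built in Lemma 1, each round returns one point of a finite net. Send it with an orthogonal code of energy $nP_{\rm FB}/K$ while the forward link is idle. The probability of any feedback error is $O(e^{-nS_{\rm FB}/(4K)})$. If $S_{\rm FB}\ge2KS$, this is $O(e^{-nS/2})$, which does not affect the exponent because $T\le1$. ∎

## VIII. Numerical comparison

The table lists exponents divided by $S$. The earlier feedback schemes are evaluated in the limit of noiseless feedback. The last row requires only $S_{\rm FB}\ge S$.

| Scheme | $M=3$ | $M=4$ | $M=9$ | $M\to\infty$ |
|---|---|---|---|---|
| No feedback [2] | 0.375 | 0.333 | 0.281 | 0.250 |
| Two leading candidates [1], [5] | 0.400 | 0.364 | 0.316 | 0.286 |
| Better of [6] and [7] | 0.401 | 0.370 | 0.333 | 0.333 |
| Theorem 1 | **0.4375** | 0.412 | 0.375 | **0.354** |

The bold entries, $7/16$ and $17/48$, are optimal among all one-round codes. For three messages, one round recovers exactly half of the gap between no feedback and unrestricted noiseless feedback. The bound (2) recovers one fifth.

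## IX. Conclusions

Under the AS constraint, the three-stage scheme of [1] can be improved to the exponent $\theta_MS$ with a feedback link only as good as the forward link. For $M=3$ and for large $M$, no other choice of signals and no better feedback link helps further. For large $M$, the limiting outputs are those midway among three or four codewords. Additional rounds close the gap to $S/2$ at rate $1/K$, and no fixed number closes it.

We expect $\theta_MS$ to be optimal also for $4\le M<M_0$, but have proved this only for codes that begin with a simplex. The sharp constant in Theorem 3, and the least feedback SNR that attains $\theta_MS$, also remain open.
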